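# The sharp simulation budget for testing model specification in approximate Bayesian computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The specification test of Ramírez-Hassan and Frazier (2022) has a chi-squared limit, but with $n$ observations and $p$ parameters it uses more than $n^{p/2}$ simulated data sets. We determine how many are needed when simulation proceeds in $R$ rounds. Suppose that size must be controlled whenever the limit of the summaries has smoothness $s_0\ge1$ in the parameter, and that its actual smoothness is $s\ge s_0$. The threshold is then $n^{p/(2\beta)}$, where $\beta=s_0(1+s+\dots+s^{R-1})$. We give a test that controls size at every diverging budget. Above the threshold it has the chi-squared limit and the local power of the infeasible minimum distance test. Below the threshold no valid test has root-$n$ power throughout the class. A variant of the test does not require asymptotically normal summaries.

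## 1 Introduction

Approximate Bayesian computation replaces evaluation of the likelihood by a comparison of observed and simulated summary statistics. Simulations are usually run in parallel, either as one table of prior draws or in a few rounds that are each guided by the previous ones (Sisson et al., 2007; Beaumont et al., 2009). Frazier et al. (2018) and Li and Fearnhead (2018a,b) give the large-sample theory under correct specification. Frazier et al. (2020) show that it breaks down when the model cannot reproduce the observed summaries.

Several checks of specification are available. Lemaire et al. (2016) calibrate distances by simulation, Le Mailloux et al. (2025) give prior predictive and holdout tests, and Wang (2026) obtains a Pearson test by sample splitting. Our starting point is Theorem 1 of Ramírez-Hassan and Frazier (2022). It gives a chi-squared limit for a quadratic form in the difference between the observed summaries and those simulated at the posterior mean. The result needs an efficient posterior mean, a consistent variance estimator, and at least order $n^{\max(p,2)/2}\log n$ further simulations.

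We obtain the same limit with the smallest possible order of simulation. With $R$ rounds the threshold is

$$
n^{p/(2\beta)},\qquad \beta=s_0(1+s+\dots+s^{R-1}). \tag{1}
$$

Here $s_0$ is the smoothness on which the validity of the test may rely, and $s$ is the smoothness that the model actually has. The earlier procedure uses two rounds and one derivative. In that setting the threshold is $n^{p/4}$. It falls to $n^{p/6}$ if a second derivative exists, and to $n^{p/12}$ if validity may rely on that derivative. Our test remains valid below the threshold, where it detects departures at the best possible rate. The lower bound covers all randomized tests and concerns fixed models, as the earlier theorem does.

The closest work on computation is Creel et al. (2015). Following Beaumont et al. (2002) and Robinson (1988), they use local polynomial regression, and repeat it around a preliminary estimate, to obtain sufficient conditions for root-$n$ estimation. We use both ideas. We also borrow the projection of Neyman (1959), and the addition of an emulator error term to a variance from history matching (Craig et al., 1997). Our lower bound combines nested perturbations, as used in batched optimization by Duchi et al. (2018), with the kind of hidden perturbation that limits adaptive confidence intervals (Low, 1997). Zhao (2026) gives budget bounds for a different task, the calibration of a critical value for a fixed statistic. To our knowledge, the threshold (1), its optimality, and a specification test that attains it are new.

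## 2 Model misspecification and the cost of simulation

Let $y$ be the observed sample of size $n$. For $\theta\in\Theta\subseteq\mathbb R^p$, one *simulation* produces a data set $z\sim P_\theta$ of the same size. The prior density is $\pi$. The summary $\eta(z)\in\mathbb R^k$, with $k>p$, converges to an unknown function $b(\theta)$, and we write

$$
\xi_n(\theta)=n^{1/2}\{\eta(z)-b(\theta)\}.
$$

The model is misspecified if the limit of $\eta(y)$ lies at a positive distance from $b(\Theta)$. To treat size and local power together, suppose that

$$
\eta(y)=b(\theta_0)+\Delta_n+n^{-1/2}\xi_y,\qquad \xi_y\Rightarrow N(0,V_0), \tag{2}
$$

where $V_0$ is positive definite and $\Delta_n\to0$ is non-random. Under the null hypothesis, $\Delta_n=0$.

Let $B=\nabla b(\theta_0)$ and $d=k-p$. Let $Q$ be a $k\times d$ matrix with orthonormal columns and $Q^\top B=0$. If $b$ were known, one would use the minimum distance test, whose simulated version is the test of Gouriéroux et al. (1993). When $n^{1/2}\Delta_n\to\mu$, its statistic has the noncentral limit $\chi^2_d(\lambda)$, with

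$$
\lambda=\min_v(\mu-Bv)^\top V_0^{-1}(\mu-Bv)=\mu^\top Q(Q^\top V_0Q)^{-1}Q^\top\mu. \tag{3}
$$

Ramírez-Hassan and Frazier replace the minimizer by the accept/reject posterior mean. This calls for a small tolerance, and a tolerance of order $n^{-1/2}$ accepts only a fraction $O(n^{-p/2})$ of prior draws.

Their tolerance $\epsilon$ cannot simply be enlarged. For $n^{-1/2}\ll\epsilon\ll n^{-1/4}$, Theorem 4 of Frazier et al. (2018) shows that the normalized error of the posterior mean is $(B^\top B)^{-1}B^\top\xi_y+o_P(1)$. Take $B=(1,0)^\top$, and let $V_0$ have unit variances and correlation $\varrho$. The limit of the earlier statistic is then $\chi^2_1/(1-\varrho^2)$.

We say that $b$ has *smoothness* $s\ge1$ if, for some polynomial map $P$ of degree at most $\lfloor s\rfloor$,

$$
b(\theta)=P(\theta)+o(\|\theta-\theta_0\|^s)\qquad(\theta\to\theta_0).
$$

Smoothness one is differentiability at $\theta_0$, which the earlier theorem already assumes.

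## 3 A test for model misspecification

### 3.1 The statistic

Fix the number of rounds $R\ge1$, an assumed smoothness $s_0\ge1$, and a target smoothness $s_1\ge s_0$. Let $N=N_n\to\infty$ at any rate. Choose integers $M\to\infty$, as slowly as desired, with $M\le\log\min(n,N)$. Put

$$
G_j(s)=1+s+\dots+s^{j-1},\qquad a_n=(M/N)^{1/p},\qquad r_j=a_n^{G_j(s_1)-1}.
$$

The first proposal density is $q_1=\pi$. Later proposals are centred at the previous estimate:

$$
q_j(\theta)=r_j^{-p}K\{(\theta-\hat\theta_{j-1})/r_j\},\qquad K(u)\propto(1+\|u\|)^{-p}\{\log(e+\|u\|)\}^{-2}.
$$

The heavy tails of $K$ keep draws near $\theta_0$ even when $s_1$ is too optimistic.

**Algorithm 1.** For $j=1,\dots,R$:

1. Draw two independent batches of $N$ values from $q_j$. Discard those outside $\Theta$, and simulate once at each of the others.
2. Retain each value $\theta$ in the first batch independently with probability $\min[1,n^{p/2}\pi(\theta)/\{Nq_j(\theta)\}]$. Let $x_j$ be the retained value whose summary is nearest to $\eta(y)$, and let $\epsilon_j$ be that distance.
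3. Let $h_j$ be the distance from $x_j$ to the $(M+1)$th nearest parameter value in the second batch. Using the $M$ nearest values, regress the summaries by least squares on the monomials in $\theta$ of degree at most $\lfloor s_1\rfloor$. Call the fitted map $\hat b_j$.
4. Let $\hat\theta_j$ minimize $\|\hat b_j(\theta)-\eta(y)\|$ over $U_j=\{\theta:\|\theta-x_j\|\le h_j\}$.

To estimate $B$, take the first $M^2$ draws of the second batch of round one, and fit a linear regression to the $M$ of them nearest to $x_1$. Let $\hat B$ be its slope, and let $\hat Q$ have $d$ orthonormal columns with $\hat Q^\top\hat B=0$. Define

$$
W=\hat Q^\top\{\eta(y)-\hat b_R(\hat\theta_R)\},\qquad
\mathcal J=W^\top\big(n^{-1}\hat Q^\top\hat V\hat Q+h_R^{2s_0}I_d\big)^{-1}W. \tag{4}
$$

Set $\mathcal J=\infty$ if $\epsilon_1>1/M$ or if a step is undefined. The test rejects when $\mathcal J$ exceeds $\chi^2_{d,1-\alpha}$, the $1-\alpha$ quantile of $\chi^2_d$. It uses at most $2RN$ simulations in total. For $R=1$ it uses only a table of prior draws.

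The matrix $\hat V$ may be any nonnegative definite consistent estimator of $V_0$. No separate estimator is needed if the simulated summaries also have limiting variance $V_0$, as they do when $y\sim P_{\theta_0}$, and the tail exponent in Assumption 2 exceeds two. In that case all the results below also hold with

$$
\hat V=\frac nM\sum_{i=1}^M\hat e_i\hat e_i^\top, \tag{5}
$$

where the $\hat e_i$ are the residuals of the regression in step 3 of round $R$.

### 3.2 Size and power

The assumptions and all proofs are in the Appendix.

**Theorem 1.** *Let Assumptions 1 and 2 and equation (2) hold, and let $b$ have smoothness $s\in[s_0,s_1]$. With $\beta=s_0G_R(s)$, put*

$$
t_n=\begin{cases}(M/N)^{\beta/p},&s=s_1,\\ \{M(\log N)^2/N\}^{\beta/p},&s<s_1.\end{cases}
$$

*(i) If $\Delta_n=0$, then $\limsup_n\mathrm{pr}(\mathcal J>\chi^2_{d,1-\alpha})\le\alpha$, however slowly $N$ diverges.*

*(ii) If $n^{1/2}t_n\to0$ and $n^{1/2}\Delta_n\to\mu$, then $\mathcal J\Rightarrow\chi^2_d(\lambda)$, with $\lambda$ as in (3). In particular, the null limit is $\chi^2_{k-p}$.*

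*(iii) If $\|\Delta_n\|/(n^{-1/2}+t_n)\to\infty$ and $\liminf_n\|Q^\top\Delta_n\|/\|\Delta_n\|>0$, then $\mathcal J\to\infty$ in probability.*

The last condition excludes shifts along the model. Whenever $N/n^{p/(2\beta)}\to\infty$, part (ii) applies with $s_1=s$ and a sufficiently slowly growing $M$. If $s$ is unknown, a single choice of $s_1$ achieves the same budget, up to $(\log N)^2$, for every $s\in[s_0,s_1]$.

**Corollary 1.** *Suppose that $\eta(y)\to b_0$ in probability, with $\inf_\theta\|b(\theta)-b_0\|>0$. Under the tail bound in Assumption 2, $\mathrm{pr}(\mathcal J=\infty)\to1$.*

Asymptotic normality can also be removed. Let $\hat c$ be the empirical $1-\alpha$ quantile of $\|\hat Q^\top\hat e_i\|$, $i=1,\dots,M$.

**Corollary 2.** *In the hypotheses of Theorem 1, replace the normal limits in (2) and Assumption 2 by any common law with a Lebesgue density. Reject if $\|W\|>\hat c+h_R^{s_0}$, if $\epsilon_1>1/M$, or if a step is undefined. This test has asymptotic level at most $\alpha$, and its null rejection probability tends to $\alpha$ if $n^{1/2}t_n\to0$. Its power tends to one against the alternatives of Theorem 1(iii) and Corollary 1.*

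### 3.3 Optimality

The lower bound already holds in normal location models. Let $\Theta=[-1,1]^p$ with the uniform prior, let $\eta$ be the sample mean, and let

$$
z_i\sim N\{b(\theta),I_k\},\qquad y_i\sim N\{b(\theta_0)+uw,I_k\}
$$

independently, where $w=(0,\dots,0,1)^\top$ and $u\ge0$.

Write $\|\cdot\|_s$ for the $C^s$ norm on $\Theta$, which is a Hölder norm when $s$ is not an integer. Let $\mathbb X_s$ be the completion in this norm of the restrictions to $\Theta$ of infinitely differentiable maps $\mathbb R^p\to\mathbb R^k$. Define

$$
\mathcal M_s=\Big\{(b,\theta_0)\in\mathbb X_s\times(-1,1)^p:\ \sup_\theta\|\nabla b(\theta)-(I_p,0)^\top\|_{\rm op}<1/2\Big\}.
$$

Every member satisfies Assumptions 1 and 2 and has smoothness $s$. The bound on $\nabla b$ gives

$$
\|b(\theta)-b(\theta_0)-uw\|\ge(\|\theta-\theta_0\|^2+u^2)^{1/2}-\|\theta-\theta_0\|/2\ge u/2,
$$

and likewise $\|Q^\top w\|\ge1/2$. Thus the model is misspecified when $u>0$, and Theorem 1 applies to shifts in the direction $w$.

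An *$R$-round test with budget $N$* chooses at most $N$ parameter values in each round and receives an independent simulation at each. Its choices and its decision may be any measurable functions of $y$, the complete data sets simulated so far, and independent randomness. It does not know $b$ or $\theta_0$. Let $\mathcal P_n(b,\theta_0,u)$ be its rejection probability.

**Theorem 2.** *Let $1\le s_0\le s$ and $\beta=s_0G_R(s)$. Consider any sequence of $R$-round tests with budgets $N=N_n\ge1$ such that*

$$
\limsup_n\mathcal P_n(b,\theta_0,0)\le\alpha\quad\text{for each }(b,\theta_0)\in\mathcal M_{s_0}.
$$

*If $u_n>0$ and $\liminf_n u_n/(n^{-1/2}+N^{-\beta/p})=0$, then*

$$
\inf_{(b,\theta_0)\in\mathcal M_s}\ \liminf_n\mathcal P_n(b,\theta_0,u_n)\le\alpha.
$$

Since $M$ may diverge arbitrarily slowly, Theorems 1 and 2 identify $n^{-1/2}+N^{-\beta/p}$ as the detection boundary. Taking $u_n$ proportional to $n^{-1/2}$ shows that (1) is the threshold for root-$n$ power.

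## 4 Examples of the threshold

Table 1 gives some values of (1). With one round, smoothness beyond what is assumed is of no use. With two rounds the position changes. If $b$ is infinitely differentiable, any positive power of $n$ suffices for the chi-squared limit, on taking $s_1$ large, and the test is still valid when $b$ has only one derivative.

**Table 1.** Threshold number of simulations.

| Assumed $s_0$ | Actual $s$ | $R=1$ | $R=2$ | $R=3$ |
|---|---|---|---|---|
| 1 | 1 | $n^{p/2}$ | $n^{p/4}$ | $n^{p/6}$ |
| 1 | 2 | $n^{p/2}$ | $n^{p/6}$ | $n^{p/14}$ |
| 1 | 4 | $n^{p/2}$ | $n^{p/10}$ | $n^{p/42}$ |
| 2 | 2 | $n^{p/4}$ | $n^{p/12}$ | $n^{p/28}$ |

These results are asymptotic, with $p$, $k$ and $R$ fixed, and we report no numerical study. We do not treat budgets of exactly the order (1), nor claim that the logarithmic factor for unknown $s$ is optimal.

## Appendix

### A.1 Maintained assumptions

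For some $\delta\in(0,1]$, the ball $\Theta_\delta=\{\theta:\|\theta-\theta_0\|\le\delta\}$ lies in $\Theta$. Every simulation uses fresh randomness.

**Assumption 1.** The prior density is bounded and bounded away from zero on $\Theta_\delta$. The map $b$ is continuously differentiable at $\theta_0$, and $B$ has rank $p$. For each $r>0$,

$$
\inf_{\|\theta-\theta_0\|\ge r}\|b(\theta)-b(\theta_0)\|>0.
$$

**Assumption 2.** For some $V$, $\xi_n(\theta_n)\Rightarrow N(0,V)$ whenever $\theta_n\to\theta_0$. For some $\kappa>p$ and all $\theta\in\Theta$,

$$
\mathrm{pr}\{\|\xi_n(\theta)\|>v\}\le H(\theta)v^{-\kappa}\qquad(0<v\le\delta n^{1/2}),
$$

where $H$ is bounded on $\Theta_\delta$ and $\int H\pi<\infty$.

These conditions follow from those of Theorem 2 of Frazier et al. (2018), on which the earlier test relies, with two qualifications. Their global deviation bound is taken in the polynomial form of their equation (1). Identification is taken in the well-separated form, which follows from continuity and injectivity when $\Theta$ is compact. We need no local limit theorem for the summaries.

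Assumption 1 implies that, for some $c_1\in(0,1]$,

$$
\|b(\theta)-b(\theta_0)\|\ge c_1\min(\|\theta-\theta_0\|,\delta)\qquad(\theta\in\Theta). \tag{6}
$$

### A.2 Analysis of one round

The letters $c$ and $C$ denote positive constants. For random $Y_n>0$, the notation $O_P(Y_n)$ and $o_P(Y_n)$ refers to the ratio with $Y_n$. Put $\gamma_n=n^{-1/2}+\|\Delta_n\|$, so that $\eta(y)-b(\theta_0)=O_P(\gamma_n)$.

Call a batch of $N'$ draws from $q$ *regular with spacing* $\rho(\cdot)$ if the following hold on $\Theta_\delta$:

- $c\le N'q\rho^p\le C$;
- the supremum and the Lipschitz constant of $M^{1/p}\rho$ are $o_P(1)$.

The functions $q$ and $\rho$ may depend on earlier rounds, and calculations for the batch are conditional on those rounds.

The batches of round one are regular with $\rho=N^{-1/p}$. For $j\ge2$, set

$$
\rho(\theta)=N^{-1/p}\Psi_j(\|\theta-\hat\theta_{j-1}\|),\qquad
\Psi_j(v)=(r_j+v)\{\log(e+v/r_j)\}^{2/p}. \tag{7}
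$$

Then $Nq_j\rho^p$ is constant. Since $\log(1/r_j)=O(\log N)$, both $\Psi_j$ and $\Psi_j'$ are $O\{(\log N)^{2/p}\}$ on $[0,2]$. Moreover,

$$
\bar a_n:=a_n(\log N)^{2/p}\to0.
$$

Hence the batches of round $j$ are regular whenever $\hat\theta_{j-1}\to\theta_0$ in probability.

**Lemma 1.** *If the first batch of round $j$ is regular, then $\epsilon_j$ and $\|x_j-\theta_0\|$ are both $O_P\{\rho(\theta_0)+\gamma_n\}$.*

*Proof.* Write $A=\rho(\theta_0)+\gamma_n$ and fix $L\ge1$. The mean measure of the retained draws has density $\min(Nq_j,n^{p/2}\pi)$.

With probability tending to one, $\rho\le2A$ on the ball of radius $LA$ about $\theta_0$. Since also $A\ge n^{-1/2}$, the density is at least $cA^{-p}$ there. The conditional probability that the ball contains no retained draw is therefore at most $\exp(-cL^p)$. The first retained draw in the ball is chosen without reference to its simulation error, so its summary is within $O_P(A)$ of $\eta(y)$. As $L$ is arbitrary, $\epsilon_j=O_P(A)$.

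Call a retained draw exceptional if $\|\theta-\theta_0\|>Ln^{-1/2}$ and

$$
\|\eta(z)-b(\theta)\|>\tfrac12c_1\min(\|\theta-\theta_0\|,\delta).
$$

By Assumption 2, the expected number of exceptional draws is at most

$$
Cn^{p/2}\int_{\|v\|>Ln^{-1/2}}(n^{1/2}\|v\|)^{-\kappa}\,dv+Cn^{(p-\kappa)/2}\int H\pi\le CL^{p-\kappa}+o(1).
$$

If $x_j$ is not exceptional, then either $\|x_j-\theta_0\|\le Ln^{-1/2}$ or, by (6),

$$
\tfrac12c_1\min(\|x_j-\theta_0\|,\delta)\le\epsilon_j+\|\eta(y)-b(\theta_0)\|=O_P(A).
$$

Since $A=o_P(1)$ and $\kappa>p$, the result follows. ∎

**Lemma 2.** *Let $x\to\theta_0$ in probability, and take a regular batch whose draws are conditionally independent with density $q$, given $x$, $q$ and $\rho$. Define $h$, $U$ and $\hat b$ about $x$ as in Algorithm 1, using any fixed degree. With probability tending to one,*

$$
cM^{1/p}\rho(x)\le h\le CM^{1/p}\rho(x), \tag{8}
$$

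*and, for every polynomial map $P$ of at most that degree,*

$$
\sup_U\|\hat b-P\|\le C\sup_U\|b-P\|+o_P(n^{-1/2}). \tag{9}
$$

*The empirical law of the normalized simulation errors $\xi_1,\dots,\xi_M$ of the neighbours converges weakly in probability to $N(0,V)$. If $\kappa>2$, then $M^{-1}\sum_i\xi_i\xi_i^\top\to V$ in probability.*

*Proof.* For fixed $L>0$, regularity gives $\rho/\rho(x)=1+o_P(1)$ uniformly on the ball of radius $LM^{1/p}\rho(x)$ about $x$. The number of draws in this ball is conditionally binomial, with mean between $cL^pM$ and $CL^pM$. Chebyshev's inequality, applied with one small and one large $L$, gives (8).

Given $h$, the $M$ neighbours $\theta_i$, taken in random order, are independent with density proportional to $q$ on $U$. Thus $v_i=(\theta_i-x)/h$ has a density bounded below on the unit ball. Let $\phi$ be the vector of monomials. By the law of large numbers, the smallest eigenvalue of $\Gamma=M^{-1}\sum_i\phi(v_i)\phi(v_i)^\top$ exceeds a positive constant with probability tending to one.

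Least squares reproduces polynomials, so for $\|v\|\le1$,

$$
(\hat b-P)(x+hv)=\frac1M\sum_{i=1}^M\phi(v)^\top\Gamma^{-1}\phi(v_i)\{(b-P)(\theta_i)+n^{-1/2}\xi_i\}.
$$

For (9), it remains to show that $M^{-1}\sum_i\phi(v_i)\xi_i^\top=o_P(1)$.

Given the $\theta_i$, the errors are independent. Set to zero those whose norm exceeds $\delta n^{1/2}$. This changes any of them with probability $O(Mn^{-\kappa/2})=o(1)$. The truncated errors have uniformly bounded moments of each order below $\kappa$, and $\kappa>1$. Uniform integrability and Assumption 2 show that their means tend to zero, uniformly over any shrinking neighbourhood of $\theta_0$. The weak law for uniformly integrable independent arrays now gives the required limit.

The same argument applies to bounded continuous functions of $\xi_i$, and to $\xi_i\xi_i^\top$ when $\kappa>2$. ∎

**Lemma 3.** *Suppose that the batches of round $j$ are regular and that $b$ has smoothness $s\in[1,s_1]$. Then*

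$$
h_j=O_P\{M^{1/p}\rho(\theta_0)\}+o_P(\gamma_n), \tag{10}
$$

$$
\sup_{U_j}\|\hat b_j-b\|=o_P(h_j^s+\gamma_n),\qquad
\|\hat\theta_j-\theta_0\|=O_P(h_j^s+\gamma_n). \tag{11}
$$

*Proof.* Lemma 1 and regularity give

$$
M^{1/p}|\rho(x_j)-\rho(\theta_0)|=o_P\{\rho(\theta_0)+\gamma_n\}.
$$

Together with (8), this proves (10). Because $M\to\infty$, it also gives $\rho(\theta_0)=o_P(h_j+\gamma_n)$. Lemma 1 therefore yields

$$
\|x_j-\theta_0\|=o_P(h_j)+O_P(\gamma_n).
$$

Consequently all of $U_j$ lies within $O_P(h_j+\gamma_n)=o_P(1)$ of $\theta_0$. Apply (9) with the polynomial in the definition of smoothness. This proves the first part of (11).

Let $\theta^*$ be the point of $U_j$ nearest to $\theta_0$. Then

$$
\|\theta^*-\theta_0\|=(\|x_j-\theta_0\|-h_j)_+=O_P(\gamma_n).
$$

Since $\hat\theta_j$ is a minimizer,

$$
\|b(\hat\theta_j)-b(\theta_0)\|\le\|b(\theta^*)-b(\theta_0)\|+2\|\eta(y)-b(\theta_0)\|+2\sup_{U_j}\|\hat b_j-b\|.
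$$

The second part of (11) follows from (6). ∎

### A.3 Proofs of the main results

**Proof of Theorem 1.** By induction using Lemma 3, every round is regular, and $h_j\to0$ and $\hat\theta_j\to\theta_0$ in probability.

We first bound the radii. Let $A_n=a_n$ if $s=s_1$, and $A_n=\bar a_n$ otherwise. We claim that

$$
h_j=O_P\big(A_n^{G_j(s)}\big)+o_P(\gamma_n). \tag{12}
$$

For $j=1$ this follows from (10). Suppose it holds for $j-1$. Since $sG_{j-1}(s)=G_j(s)-1$, equations (11), (7) and (10) give

$$
\|\hat\theta_{j-1}-\theta_0\|=O_P\big(A_n^{G_j(s)-1}+\gamma_n\big),\qquad
h_j=O_P\{a_n\Psi_j(\|\hat\theta_{j-1}-\theta_0\|)\}+o_P(\gamma_n).
$$

If $s=s_1$, then $A_n^{G_j(s)-1}=r_j$. Treating $\gamma_n\le r_j$ and $\gamma_n>r_j$ separately shows that, for fixed $L$,

$$
a_n\Psi_j\{L(r_j+\gamma_n)\}=O(a_nr_j+\bar a_n\gamma_n).
$$

If $s<s_1$, use instead $a_n\Psi_j(v)\le C\bar a_n(r_j+v)$ for $v\le1$, together with $r_j\le\bar a_n^{G_j(s)-1}$. In both cases (12) follows because $\bar a_n\to0$. Writing $\omega=h_R^{s_0}$, we obtain

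$$
\omega=O_P(t_n)+o_P(\gamma_n). \tag{13}
$$

Next consider $\hat B$. Its batch of $M^2$ prior draws is regular with spacing $M^{-2/p}$, so by (8) its regression radius has order $M^{-1/p}$. By continuous differentiability, $b$ differs on that ball from $b(x_1)+B(\theta-x_1)$ by $o_P(M^{-1/p})$. Equation (9) and $M\le\log n$ give $\hat B\to B$ in probability. The statistic is unchanged by an orthogonal change of the basis $\hat Q$, so we may assume that $\hat Q\to Q$ in probability.

Put $\sigma=\gamma_n+\omega$. Since $s\ge s_0$, equation (11) gives

$$
\hat b_R(\hat\theta_R)=b(\theta_0)+B(\hat\theta_R-\theta_0)+o_P(\sigma),\qquad
\hat\theta_R-\theta_0=O_P(\sigma).
$$

As $\hat Q^\top B=o_P(1)$,

$$
W=W_0+o_P(\sigma),\qquad W_0=Q^\top(\Delta_n+n^{-1/2}\xi_y). \tag{14}
$$

Equation (11) also gives

$$
\max_i\|\hat e_i-n^{-1/2}\xi_i\|=o_P(\sigma). \tag{15}
$$

For either choice of $\hat V$, we have $n^{-1}(\hat V-V_0)=o_P(\sigma^2)$. For the choice (5), this follows from (15), Lemma 2 and the Cauchy–Schwarz inequality. The matrix inverted in (4) is therefore

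$$
\Sigma+o_P(\sigma^2),\qquad\Sigma=n^{-1}Q^\top V_0Q+\omega^2I_d. \tag{16}
$$

In cases (i) and (ii), $\gamma_n=O(n^{-1/2})$. Lemma 1 gives $\epsilon_1=o_P(1/M)$, so with probability tending to one $\mathcal J$ is given by (4). The eigenvalues of $\Sigma$ lie between $c\sigma^2$ and $C\sigma^2$. Hence (14) and (16) imply

$$
\mathcal J=W_0^\top\Sigma^{-1}W_0+o_P(1)\le nW_0^\top(Q^\top V_0Q)^{-1}W_0+o_P(1).
$$

When $\Delta_n=0$, the last quadratic form converges to $\chi^2_d$. This proves (i).

In case (ii), equation (13) gives $n^{1/2}\omega=o_P(1)$. The inequality is then an equality up to $o_P(1)$, and the limit is $\chi^2_d(\lambda)$.

In case (iii), equation (13) gives $\omega=o_P(\|\Delta_n\|)$. By (14), $W=Q^\top\Delta_n+o_P(\|\Delta_n\|)$. The matrix inverted in (4) is positive definite, and by (16) its norm is $o_P(\|\Delta_n\|^2)$. Hence $\mathcal J\to\infty$ in probability. ∎

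**Proof of Corollary 1.** Fix $v\in(0,\delta]$ with $3v<\inf_\theta\|b(\theta)-b_0\|$. The expected number of retained draws in round one with $\|\eta(z)-b(\theta)\|>v$ is at most

$$
n^{(p-\kappa)/2}v^{-\kappa}\int H\pi\to0.
$$

With probability tending to one, either no draw is retained or $\epsilon_1\ge v>1/M$. In both cases $\mathcal J=\infty$. ∎

**Proof of Corollary 2.** Let $\xi$ have the common limit law. Its mean is finite because $\kappa>1$. Subtracting $n^{-1/2}E\xi$ from every summary leaves the test unchanged, and preserves the tail bound with $H$ replaced by $C(H+1)$. We may therefore assume that $E\xi=0$. The proofs of (13)–(15) used no other property of the normal law, so those equations remain valid. The empirical law in Lemma 2 now converges to the law of $\xi$.

Let $F$ be the continuous distribution function of $\|Q^\top\xi\|$, and let $c^\circ$ be the empirical $1-\alpha$ quantile of the $\|\hat Q^\top\xi_i\|$. Since $\hat Q\to Q$, we have $F(c^\circ)\to1-\alpha$ in probability and $c^\circ=O_P(1)$. By (15), $\hat c=n^{-1/2}c^\circ+o_P(\sigma)$.

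Under the null hypothesis it follows that

$$
n^{1/2}(\|W\|-\hat c-\omega)=\|Q^\top\xi_y\|-c^\circ+o_P(1)-n^{1/2}\omega\{1+o_P(1)\}.
$$

The function $F$ is uniformly continuous, and $F(\|Q^\top\xi_y\|)$ is asymptotically uniform. The other two reasons for rejection have vanishing probability, as before. Thus the asymptotic level is at most $\alpha$, and the rejection probability tends to $\alpha$ when $n^{1/2}\omega=o_P(1)$.

Under the alternatives of Theorem 1(iii), $\hat c+\omega=o_P(\|\Delta_n\|)$, while $\|W\|\ge c\|\Delta_n\|$ with probability tending to one. The proof of Corollary 1 is unchanged. ∎

**Proof of Theorem 2.** Passing to a subsequence, we may assume that $u_n=o(n^{-1/2})$ or that $u_n=o(N^{-\beta/p})$. In the first case, the null and alternative laws of $y$ merge in total variation while the simulator is the same, and the conclusion follows. Assume the second case. Suppose, for a contradiction, that for some $\tau>0$,

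$$
\liminf_n\mathcal P_n(b,\theta_0,u_n)>\alpha+2\tau\quad\text{throughout }\mathcal M_s.
$$

*Step 1: from fixed models to neighbourhoods.* For fixed $n$ and $u$, the map $(b,\theta_0)\mapsto\mathcal P_n(b,\theta_0,u)$ is continuous. Indeed, by the chain rule, the Kullback–Leibler divergence between the laws of a complete run under $(b,\theta_0)$ and $(b',\theta_0')$ is at most

$$
\tfrac n2\big\{\|b(\theta_0)-b'(\theta_0')\|^2+RN\sup_\Theta\|b-b'\|^2\big\}.
$$

The set $\mathcal M_{s_0}$ is open in a Banach space. It is covered by the countably many relatively closed sets

$$
\{\mathcal P_n(\cdot,0)\le\alpha+\tau\text{ for all }n\ge n_0\},\qquad n_0=1,2,\dots.
$$

By Baire's theorem, one of them contains a nonempty open set $O$. Infinitely differentiable maps are dense, so $O\cap\mathcal M_s$ is nonempty, and it is open in $\mathcal M_s$. A second application of Baire's theorem gives a nonempty set $O'\subseteq O\cap\mathcal M_s$, open in $\mathcal M_s$, such that for all large $n$,

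$$
\mathcal P_n(\cdot,0)\le\alpha+\tau\ \text{ on }O,\qquad
\mathcal P_n(\cdot,u_n)\ge\alpha+2\tau\ \text{ on }O'. \tag{17}
$$

Fix $(b,\theta_0)\in O'$ with $b$ infinitely differentiable on $\mathbb R^p$.

*Step 2: two nearby models.* Choose $g_0\le1$ so that the ball of radius $g_0$ about $\theta_0$ lies in $\Theta$. For $\varepsilon\le1/4$, define

$$
l_j=\varepsilon g_{j-1}^s,\qquad g_j=\varepsilon N^{-1/p}l_j\qquad(j=1,\dots,R).
$$

Then $g_R^{s_0}$ is a constant multiple of $\varepsilon^{2\beta}N^{-\beta/p}$. We can therefore let $\varepsilon=\varepsilon_n\to0$ so slowly that $u_n/g_R^{s_0}\to0$.

Let $v_1,\dots,v_R$ be independent, with $v_j$ uniform on the ball of radius $l_j$ about the origin. Put $m_0=\theta_0$ and $m_j=m_{j-1}+v_j$, and let $D_j$ be the ball of radius $g_j$ about $m_j$. Since $l_j+g_j\le g_{j-1}/2$, each $D_j$ lies in the ball of radius $g_{j-1}/2$ about $m_{j-1}$.

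Take an infinitely differentiable function $\psi$ that equals one on the ball of radius $1/2$ and vanishes outside the unit ball. Set

$$
\Phi_j(\theta)=\theta-\sum_{i=1}^jv_i\,\psi\Big(\frac{\theta-m_{i-1}}{g_{i-1}}\Big),\qquad b_j=b\circ\Phi_j,
$$

$$
b^\dagger(\theta)=b_R(\theta)+u_nw\,\psi\Big(\frac{\theta-m_R}{g_R}\Big).
$$

The nesting of the balls gives $\Phi_R(m_R)=\theta_0$ and

$$
b_j=b_R=b^\dagger\quad\text{outside }D_j. \tag{18}
$$

We have $\|\Phi_R-\mathrm{id}\|_s\le C\sum_il_ig_{i-1}^{-s}=O(\varepsilon)$. Also,

$$
b_R-b=\Big[\int_0^1\nabla b\{\mathrm{id}+t(\Phi_R-\mathrm{id})\}\,dt\Big](\Phi_R-\mathrm{id}),
$$

and the factor in square brackets is bounded in $\|\cdot\|_s$. Hence $\|b_R-b\|_s=O(\varepsilon)$. Finally, $\|b^\dagger-b_R\|_{s_0}\le Cu_ng_R^{-s_0}\to0$ and $m_R\to\theta_0$.

These bounds are uniform in the $v_j$. For large $n$, every realization therefore satisfies $(b_R,m_R)\in O'$ and $(b^\dagger,m_R)\in O$. By (17),

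$$
\mathcal P_n(b_R,m_R,u_n)-\mathcal P_n(b^\dagger,m_R,0)\ge\tau. \tag{19}
$$

*Step 3: the test cannot distinguish them.* In both experiments in (19), the observations have mean $b(\theta_0)+u_nw$, which does not depend on the $v_j$. Couple the experiments by using the same $y$, the same randomness for the test, and the same normal simulation errors, all independent of the $v_j$. With these inputs, make a third run in which round $j$ is simulated from $b_j$.

In the third run, the values chosen in round $j$ depend on the $v_i$ only through $v_1,\dots,v_{j-1}$. Given the inputs and these vectors, each chosen value falls in $D_j$ with probability at most

$$
(g_j/l_j)^p=\varepsilon^p/N.
$$

Thus, with probability at least $1-R\varepsilon^p$, round $j$ avoids $D_j$ for every $j$. On this event, (18) and induction over the rounds show that all three runs coincide.

The expectation of the left side of (19) over the $v_j$ is therefore at most $R\varepsilon^p$, which tends to zero. This contradicts (19). ∎
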